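# A Folk Theorem for Nash Equilibrium Seeking with Bounded Update Rates in Generic Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where Nash equilibrium seeking with bounded update rates can settle when the players are free to choose their positive gains, their frequencies and their periodic dither waveforms. Let $M(\theta)$ be the Jacobian of the vector of payoffs. If $DM(\theta)+M(\theta)^\top D$ is positive definite for some real diagonal $D$, then no tuning keeps the actions near $\theta$. Conversely, in almost every quadratic game with any number of players, every other profile is a limit of exponentially stable periodic solutions, generated by dithers that share harmonics. With pure cosines of a common frequency, the converse holds for up to five players, without the claim of stability. For a standard price oligopoly of any size, at nondegenerate profiles with positive margins and sales, the test becomes a polygon inequality, and phase-shifted cosines achieve semiglobal practical convergence.

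## 1. Introduction

In a noncooperative game, each player controls one action and receives a payoff that depends on all of them. When the payoff functions are unknown, a player can still perturb its action and observe the effect. *Extremum seeking* (ES) turns this idea into a feedback law, and Frihauf, Krstić and Başar [8] showed that it can lead the players to a *Nash equilibrium*.

Rodrigues, Oliveira, Krstić and Başar [11] proposed a Nash equilibrium seeking (NES) scheme based on ES with *bounded update rates* [13], in which the measured payoff shifts the phase of a cosine. Using Lie-bracket averaging [6], they obtained convergence to a neighborhood of the Nash equilibrium of a diagonally dominant quadratic game when the frequencies are distinct and high. These requirements amount to an agreement among the players, and the result depends on it. Ratto et al. [10] showed that the same law, with nested time scales, leads two players to a Stackelberg equilibrium instead. It is then natural to ask for the set of *all* profiles at which the law can settle.

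Correlated exploration is known to displace the limits of other learning rules. Cooper, Homem-de-Mello and Kleywegt [5] found a continuum of possible limit prices for two sellers who fit monopoly models, and Wu and Zeevi [18] studied it under noise. Light and Wang [9] proved convergence to conjectural variations equilibria under a contraction condition. In deceptive NES [15, 16], a player injects a rival's dither into its own action, and convergence is proved under a Hurwitz or monotonicity condition on the modified game. The stationarity equation (2.2) below is of the kind found in these works.

In this paper, we prove a folk theorem, that is, a description of the whole set of sustainable profiles. An exact identity shows that (2.2) is necessary for every tuning, including those for which averaging is invalid. We then show that it is sufficient for *stable* convergence in almost every quadratic game, with no dominance, monotonicity or Hurwitz hypothesis, if general waveforms are allowed. This uses a feature particular to the bounded law. Since payoffs shift phases, the quadrature correlations of the dithers act as feedback gains that leave the rest point in place.

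We also treat cosines. Their covariances have rank at most two, which suffices to solve (2.2) for up to five players but not for six. The rank argument is the one used by Troeng [17] for the structured singular value. All our constructions use a common frequency and depend on the game, so they do not conflict with [11].

Section 2 defines the game and the candidate set. Section 3 introduces the law and proves necessity. Section 4 computes the Lie-bracket system, and Section 5 proves the main theorem. Cosines are treated in Section 6, and the oligopoly of [8, 11] in Section 7. Section 8 concludes. The Appendix states the cited results used in the proofs.

## 2. Problem Formulation

We consider $N\ge2$ players with scalar actions $\theta_i$ and payoffs

$$J_i(\theta)=\tfrac12\theta^\top H^i\theta+(h^i)^\top\theta+c^i ,\tag{2.1}$$

where $H^i$ is symmetric. Let $H$ be the matrix whose $i$th row is the $i$th row of $H^i$.

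**Assumption 2.1.** $H^i_{ii}<0$ for all $i$, and $H$ is invertible.

The game then has a unique Nash equilibrium $\theta^*$. Its *payoff Jacobian* has entries $M_{ij}(\theta)=\partial J_i/\partial\theta_j$. Thus $M(\theta)=\mathbf h+\mathcal H(\theta)$, where $\mathbf h\in\mathbb R^{N\times N}$ has rows $(h^i)^\top$ and $\mathcal H$ is linear. "Almost every game" will mean all $H^i$ satisfying Assumption 2.1, all $c^i$, and all $\mathbf h$ outside a Lebesgue null set that depends on the $H^i$.

Let $\mathcal M$ be the set of matrices $M$ for which some nonzero $\Sigma\succeq0$ satisfies

$$(M\Sigma)_{ii}=0,\qquad i=1,\dots,N,\tag{2.2}$$

and define

$$\mathcal C=\{\theta\in\mathbb R^N: M(\theta)\in\mathcal M\}.$$

If $\Sigma$ is the Gram matrix of $z_1,\dots,z_N\in\mathbb R^r$, then (2.2) reads

$$z_i\cdot w_i=0,\qquad w_i:=\sum_jM_{ij}z_j .\tag{2.3}$$

We call a nonzero solution $z$ of (2.3) *balanced* for $M$. The next lemma is a signed version of the alternative in [2].

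**Lemma 2.1.** *$M\notin\mathcal M$ if and only if $DM+M^\top D\succ0$ for some real diagonal matrix $D$.*

*Proof.* The vectors $((M\Sigma)_{ii})_i$ with $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=1$ form a compact convex set. It misses the origin if and only if some linear functional $d$ is positive on it. For $D=\operatorname{diag}(d)$, we have $2\sum_id_i(M\Sigma)_{ii}=\operatorname{tr}((DM+M^\top D)\Sigma)$. ∎

Membership in $\mathcal C$ is therefore decided by a linear matrix inequality. The set contains every profile at which some player $i$ plays a best response, by taking $\Sigma=e_ie_i^\top$. This covers Nash and Stackelberg equilibria. It also contains every Pareto efficient profile, since there $M\nu=0$ for some $\nu\ne0$ and we can take $\Sigma=\nu\nu^\top$.

## 3. Nash Equilibrium Seeking with Arbitrary Tuning

Player $i$ applies

$$\dot\theta_i=\sqrt{\omega_i}\,u_i\big(\omega_it-k_iJ_i(\theta)\big).\tag{3.1}$$

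A *tuning* consists of frequencies $\omega_i>0$, gains $k_i>0$, and nonzero $C^1$ waveforms $u_i$ of period $2\pi$ and mean zero. The law of [11] is the case

$$u_i=\sqrt{\alpha_i}\cos,\qquad\alpha_i>0 .\tag{3.2}$$

Bounded ES with other waveforms was studied in [14].

**Definition 3.1.** A profile $\theta^\circ$ is an *outcome* if, for every $\delta>0$, some tuning has a solution with $\|\theta(t)-\theta^\circ\|\le\delta$ for all large $t$. It is a *stable outcome* if these solutions can be chosen periodic and locally exponentially stable.

Both sets are closed. The first theorem holds for arbitrary $C^1$ payoffs.

**Theorem 3.1.** *Let $D$ be a constant real diagonal matrix such that $DM(\theta)+M(\theta)^\top D\succ0$ on a compact set $\mathcal K$. Then, whatever the tuning, no solution of (3.1) remains in $\mathcal K$ for all large $t$. In particular, every outcome belongs to $\mathcal C$.*

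*Proof.* Put $\phi_i=\omega_it-k_iJ_i(\theta)$, and let $U_i$ be a primitive of $u_i$. It is bounded because $u_i$ has mean zero. Along solutions,

$$\frac{d}{dt}\Big(\omega_i\theta_i-\sqrt{\omega_i}\,U_i(\phi_i)\Big)=\omega_i\dot\theta_i-\dot\theta_i\dot\phi_i=k_i\dot\theta_i\dot J_i .$$

For cosines, the bracket is a multiple of the change of variables used in averaging, for instance in [12]. Here we use it without approximation. Define

$$V=\sum_i\frac{d_i}{k_i}\Big(\omega_i\theta_i-\sqrt{\omega_i}\,U_i(\phi_i)\Big).$$

While $\theta\in\mathcal K$, the function $V$ is bounded and, for some $\mu>0$,

$$\dot V=\dot\theta^\top DM(\theta)\dot\theta\ge\mu\|\dot\theta\|^2 .$$

Suppose that $\theta(t)\in\mathcal K$ for $t\ge t_0$. Then $\dot\theta$ is square integrable and $\dot\phi_1$ is bounded. Hence

$$\int_{\phi_1(t_0)}^{\phi_1(t)}u_1(\phi)^2\,d\phi=\frac1{\omega_1}\int_{t_0}^t\dot\theta_1^2\,\dot\phi_1\,ds$$

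is bounded. But $J_1$ is bounded on $\mathcal K$, so $\phi_1(t)\to\infty$ and the left side diverges. This is a contradiction.

If $\theta^\circ\notin\mathcal C$, the matrix $D$ of Lemma 2.1 works on a closed ball about $\theta^\circ$, so $\theta^\circ$ is not an outcome. ∎

## 4. Lie-Bracket Approximations

Now let the waveforms be smooth and let all frequencies equal $\omega$. With $\tau=\omega t$ and $\epsilon=\omega^{-1/2}$, the law becomes

$$\frac{d\theta}{d\tau}=\epsilon\,a(\tau,\theta),\qquad a_i(\tau,\theta)=u_i\big(\tau-k_iJ_i(\theta)\big).$$

Write $\langle\cdot\rangle$ for the mean over $\tau\in[0,2\pi]$, and put $\hat a(\tau,\theta)=\int_0^\tau a(s,\theta)\,ds$. Solutions move by $O(\epsilon)$ during one period. Since $\hat a(2\pi,\theta)=0$, Taylor's theorem gives the period map in the form

$$P_\epsilon(\theta)=\theta+2\pi\epsilon^2F_\epsilon(\theta),\qquad F_0=\langle(\partial_\theta a)\,\hat a\rangle .\tag{4.1}$$

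Here $F_\epsilon$ is jointly smooth in $\epsilon$, $\theta$ and any smooth parameters, including at $\epsilon=0$.

Since $\partial a_i/\partial\theta_j=-k_iM_{ij}\,\partial_\tau a_i$, integration by parts yields the Lie-bracket vector field

$$F_{0,i}(\theta)=k_i\sum_jM_{ij}(\theta)\,\langle a_ia_j\rangle .\tag{4.2}$$

Fix a profile $\theta'$. Put $M=M(\theta')$, $K=\operatorname{diag}(k_i)$, $v(\tau)=a(\tau,\theta')$ and

$$\Sigma_{ij}=\langle v_iv_j\rangle,\qquad\Omega_{ij}=\langle v_i\,\partial_\tau v_j\rangle=-\Omega_{ji}.$$

Then $F_0(\theta')=0$ is exactly (2.2). With $y_i=k_i(J_i(\theta)-J_i(\theta'))$, we have

$$\langle a_ia_j\rangle=\langle v_i(\tau)\,v_j(\tau+y_i-y_j)\rangle=\Sigma_{ij}+\Omega_{ij}(y_i-y_j)+O(\|y\|^2).$$

The Jacobian of $F_0$ at $\theta'$ is therefore

$$A=K\Big(H_\Sigma+\sum_{i<j}\Omega_{ij}\,b_{ij}q_{ij}\Big),\qquad b_{ij}=M_{ij}e_i+M_{ji}e_j,\quad q_{ij}=(e_i-e_j)^\top KM,\tag{4.3}$$

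where $H_\Sigma$ has $i$th row $e_i^\top\Sigma H^i$. If $\Sigma$ is diagonal, then $H_\Sigma=\Sigma H$.

Thus $\Sigma$ decides whether $\theta'$ is a rest point, while each $\Omega_{ij}$ is the gain of a rank-one feedback loop. The two matrices can be assigned independently.

**Lemma 4.1.** *For any $\theta'$, any positive gains, any $\Sigma\succ0$ and any skew-symmetric $\Omega$, there are trigonometric polynomial waveforms that produce $\Sigma$ and $\Omega$.*

*Proof.* Take distinct integers $n_{ij}>N$ for $i<j$, and set

$$\xi(\tau)=\sum_{i<j}\sqrt{2|\Omega_{ij}|/n_{ij}}\;\big(e_i\cos n_{ij}\tau+\operatorname{sgn}(\Omega_{ij})\,e_j\sin n_{ij}\tau\big).$$

Then $\langle\xi_i\,\partial_\tau\xi_j\rangle=\Omega_{ij}$. For large $n_{ij}$, the matrix $\Sigma-\langle\xi\xi^\top\rangle$ is positive definite, and we write it as $YY^\top$ with $Y$ square. Take

$$v=\xi+\sqrt2\sum_{l=1}^NYe_l\cos l\tau,\qquad u_i(\phi)=v_i\big(\phi+k_iJ_i(\theta')\big).$$

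Orthogonality of the harmonics gives the claim. ∎

## 5. Stability Analysis

**Theorem 5.1.** *For every $N\ge2$ and almost every game (2.1), the following are equivalent for each $\theta^\circ\in\mathbb R^N$:*

1. *$\theta^\circ$ is an outcome of (3.1).*
2. *$\theta^\circ$ is a stable outcome of (3.1).*
3. *No real diagonal $D$ satisfies $DM(\theta^\circ)+M(\theta^\circ)^\top D\succ0$.*

*In statement 2, a common frequency and trigonometric polynomial waveforms suffice.*

The proof uses three lemmas. The first ensures that every player dithers.

**Lemma 5.2.** *Let $z_1,\dots,z_N\in\mathbb R^r$, $r\ge2$, be balanced for $M$. Arbitrarily close to $(M,z)$ there is a pair $(M',z')$ such that $z'$ is balanced for $M'$ and every $z_i'\ne0$. If $M$ has no zero off-diagonal entry, $M'-M$ can be taken diagonal.*

*Proof.* Let $I=\{i:z_i\ne0\}$. For $i\in I$, a small change in the data can be compensated in the $i$th equation of (2.3) by a small change in $M_{ii}$. We make this compensation after each step below.

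Fix $l\in I$. Perturb $M_{il}$, if necessary, so that it is nonzero for all $i\notin I$. Then perturb $z_l$ so that $w_i\ne0$ for all $i\notin I$. For each such $i$, choose a unit vector $n_i\perp w_i$ and put

$$z_i'=tn_i-t^2\frac{w_i}{|w_i|^2}\sum_{j\notin I}M_{ij}\,n_i\cdot n_j .$$

Keep $z_i'=z_i$ for $i\in I$. For $i\notin I$ we obtain $z_i'\cdot\sum_jM_{ij}z_j'=O(t^3)$ and $|z_i'|^2\ge t^2$. A change of order $t$ in $M_{ii}$ removes this residual. ∎

Let $\mathcal S$ be the set of matrices $M$ for which there are a solution $\Sigma\succ0$ of (2.2), positive gains and a skew-symmetric $\Omega$ that make (4.3) Hurwitz.

**Lemma 5.3.** *The set $\mathcal S$ and the interior of $\mathcal M$ are both dense in $\mathcal M$.*

*Proof.* Let $\mathcal P$ be the open convex set of pairs $((M_{ij})_{i\ne j},\Sigma)$ with $\Sigma\succ0$. Complete $M$ by

$$M_{ii}=-\sum_{j\ne i}M_{ij}\Sigma_{ij}/\Sigma_{ii},\tag{5.1}$$

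so that (2.2) holds. The resulting matrices are dense in $\mathcal M$: apply Lemma 5.2 and add a small multiple of the identity to the Gram matrix of $z'$.

We have $\partial M_{ii}/\partial\Sigma_{ii}=-M_{ii}/\Sigma_{ii}$, and $\partial M_{ii}/\partial\Sigma_{jj}=0$ for $j\neq i$. The map $\mathcal P\to\mathbb R^{N\times N}$ is thus a submersion on the dense set where all $M_{ii}\ne0$. This proves the claim about the interior. It also shows that a nonzero polynomial in $M$ cannot vanish identically on $\mathcal P$.

It remains to make (4.3) Hurwitz on a dense subset of $\mathcal P$.

*Case $N\ge3$.* Let $K$ be the identity. Let $B$ have columns $b_{12},\dots,b_{1,N-1}$, and let $Q$ have rows $q_{12},\dots,q_{1,N-1}$. Consider the following conditions:

- (a) $M$ is invertible, and the leading principal minors of $QB$ are nonzero.
- (b) $\det[B,\,b_{1N},\,b_{2N}]\ne0$.
- (c) $\det[B,\,\nu,\,H_\Sigma\nu]\ne0$, where $\nu=M^{-1}\mathbf 1$.

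They require finitely many rational functions on $\mathcal P$ to be nonzero. They therefore hold together on a dense set, provided that none of these functions vanishes identically. For (a) and (b), which are polynomial in $M$, any test matrix will do.

For (a), take the matrix with ones on the diagonal and in the first column, and zeros elsewhere. Then $b_{1l}=e_l$, and $QB$ is minus the identity.

For (b), take $M=\mathbf 1\mathbf 1^\top$. The vectors $e_1+e_2,\dots,e_1+e_N,e_2+e_N$ form a basis.

For (c), choose $\nu$ with no zero entry and with $(H\nu)_1\ne0$. Set $M_{ii}=0$ and $M_{ij}=1/((N-1)\nu_j)$ for $i\ne j$. This matrix is invertible, satisfies $M\nu=\mathbf 1$, and satisfies (5.1) for every positive diagonal $\Sigma$. For such $\Sigma$, the determinant in (c) is $\det[B,\nu,\Sigma H\nu]$. It is linear in $\Sigma$, and the coefficient of $\Sigma_{11}$ is

$$\pm(H\nu)_1\,\nu_N\prod_{l=2}^{N-1}M_{l1}\ne0 .$$

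Now assume (a)–(c). The space $W=\ker Q$ is a plane complementary to the range of $B$. Let $\Pi$ be the projection onto $W$ along that range. Since $q_{1N}-q_{2N}=q_{12}$, the rows $q_{1N}$ and $q_{2N}$ restrict to the same functional $q$ on $W$. Its kernel is $\mathbb R\nu$.

By (c), $\Pi H_\Sigma\nu\notin\mathbb R\nu$, so the pair $(q,\Pi H_\Sigma|_W)$ is observable. By (b), the vectors $\Pi b_{1N}$ and $\Pi b_{2N}$ span $W$. Pole placement therefore gives $\Omega_{1N}$ and $\Omega_{2N}$ such that

$$A_{11}=\Pi H_\Sigma|_W+(\Omega_{1N}\Pi b_{1N}+\Omega_{2N}\Pi b_{2N})\,q$$

is Hurwitz.

By (a) and Theorem A.1, there is a real diagonal $G$ such that $GQB$ is Hurwitz. Set $\operatorname{diag}(\Omega_{12},\dots,\Omega_{1,N-1})=\beta G$, and set the remaining $\Omega_{ij}$, $i<j$, to zero. In the decomposition $W\oplus\operatorname{range}B$,

$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}+\beta\,GQB\end{bmatrix},$$

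where the blocks $A_{ij}$ do not depend on $\beta$.

Let $\beta\to\infty$. The limit of $A/\beta$ shows that $N-2$ eigenvalues of $A$, divided by $\beta$, tend to those of $GQB$. Moreover,

$$\beta^{2-N}\det(\lambda-A)\to\det(-GQB)\det(\lambda-A_{11})$$

locally uniformly in $\lambda$. The other two eigenvalues thus tend to those of $A_{11}$. Hence $A$ is Hurwitz for large $\beta$.

*Case $N=2$.* Write $b=b_{12}$ and $q=q_{12}$. From (4.3) and (5.1),

$$\operatorname{tr}A=\operatorname{tr}(KH_\Sigma)+\Omega_{12}T,\qquad\det A=k_1k_2\,(\det H_\Sigma+\Omega_{12}E),$$

where

$$T=\Sigma_{12}\Big(\frac{k_2^2M_{21}^2}{\Sigma_{22}}-\frac{k_1^2M_{12}^2}{\Sigma_{11}}\Big),\qquad E=q\operatorname{adj}(H_\Sigma)\,b .$$

Since $H$ is invertible, the numbers $\Sigma_{12}$, $M_{12}$, $M_{21}$ and $\det H_\Sigma$ are all nonzero on a dense open subset of $\mathcal P$. There, $T$ changes sign at

$$k^0=\big(\sqrt{\Sigma_{11}}/|M_{12}|,\ \sqrt{\Sigma_{22}}/|M_{21}|\big).$$

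The row $q$ is nonzero because $\det M=-M_{12}M_{21}\det\Sigma/(\Sigma_{11}\Sigma_{22})\neq0$. At $k^0$, it depends on $b=(M_{12},M_{21})^\top$ only through the signs of the two entries. An arbitrarily small change of $b$ therefore gives $E\ne0$ at $k^0$.

Choose gains near $k^0$ with $TE<0$, and take $\Omega_{12}$ of large modulus and with the sign of $E$. Then $\operatorname{tr}A<0<\det A$. ∎

The last lemma transfers density from matrices to profiles.

**Lemma 5.4.** *Fix the $H^i$, and let $\mathcal U\subset\mathbb R^{N\times N}$ be semialgebraic. For almost every $\mathbf h$, each $\theta$ with $M(\theta)\in\overline{\mathcal U}$ is a limit of profiles $\theta'$ with $M(\theta')\in\mathcal U$.*

*Proof.* For an open ball $\mathcal B$ with rational center and radius, let

$$O_{\mathcal B}=\{\mathbf h:\ \mathbf h+\mathcal H(\theta')\in\mathcal U\text{ for some }\theta'\in\mathcal B\}.$$

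By Theorem A.3, the set $\overline{O_{\mathcal B}}\setminus O_{\mathcal B}$ is null. Let $\mathbf h$ avoid these countably many sets. If $\theta\in\mathcal B$ and $\mathbf h+\mathcal H(\theta)\in\overline{\mathcal U}$, then $\mathbf h\in\overline{O_{\mathcal B}}$, and hence $\mathbf h\in O_{\mathcal B}$. ∎

*Proof of Theorem 5.1.* Statement 2 implies statement 1, which implies statement 3 by Theorem 3.1 and Lemma 2.1.

The set $\mathcal S$ is semialgebraic by Theorem A.3. By Lemmas 5.3 and 5.4, in almost every game the profiles $\theta'$ with $M(\theta')\in\mathcal S$ are dense in $\mathcal C$. Since the stable outcomes form a closed set, it suffices to treat such a $\theta'$.

Lemma 4.1 gives waveforms for which $F_0(\theta')=0$ and the Jacobian $A$ is Hurwitz. By the implicit function theorem, $F_\epsilon$ has a zero at distance $O(\epsilon)$ from $\theta'$. By (4.1), this zero generates a periodic solution that stays within $O(\epsilon)$ of $\theta'$.

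The Floquet multipliers of this solution are $1+2\pi\epsilon^2(\lambda+o(1))$, where $\lambda$ ranges over the eigenvalues of $A$. For small $\epsilon$ they lie in the open unit disc. Hence $\theta'$ is a stable outcome. ∎

## 6. Sinusoidal Dithers

Let $\mathcal M_2$ be the closed set of matrices that have a balanced configuration in the plane, and let $\mathcal C_2=\{\theta:M(\theta)\in\mathcal M_2\}$.

Every rest point of the Lie-bracket system of the cosine law lies in $\mathcal C_2$, for any rational frequency ratios. Indeed, if $\omega_i=n_i\omega$ with integers $n_i$, Section 4 applies with waveforms $\sqrt{\alpha_in_i}\cos(n_i\,\cdot)$ and gains $k_i/n_i$. The matrix $\Sigma$ then has one diagonal block for each frequency. Each block has rank at most two and, extended by zeros, solves (2.2).

**Theorem 6.1.**

1. *In almost every game, every neighborhood of every point of $\mathcal C_2$ contains a periodic solution of the cosine law (3.1)–(3.2), for some tuning with a common frequency.*
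2. *If $N\le5$, then $\mathcal C_2=\mathcal C$. Hence, in almost every game with at most five players, the outcomes of the cosine law are exactly the points of $\mathcal C$.*
3. *If $N\ge6$, then $\mathcal C\setminus\mathcal C_2$ has interior points for a nonempty open set of games.*

Stability of the periodic solutions is not asserted here.

*Proof.* 1. Identify the plane with $\mathbb C$. When all $z_i\ne0$, equation (2.3) is $\Phi(z)=0$, where

$$\Phi_i(z)=M_{ii}+\sum_{j\ne i}M_{ij}\operatorname{Re}(z_j/z_i).$$

Let $\mathcal S_2$ be the set of matrices $M$ for which $\Phi$ has a zero with surjective derivative. It is open and semialgebraic.

The derivative of $\Phi$ depends rationally on $\operatorname{Re}z$, $\operatorname{Im}z$ and the off-diagonal entries of $M$. To see that it is surjective somewhere, take $M_{12}=1$, $M_{i1}=1$ for $i\ge2$, and all other off-diagonal entries zero. With $\zeta_i=z_1/z_i$, the components of $\Phi$ are, up to additive constants,

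$$\operatorname{Re}(1/\zeta_2),\ \operatorname{Re}\zeta_2,\ \dots,\ \operatorname{Re}\zeta_N .$$

Their differentials are independent when $\zeta_2=1+\mathrm i$.

Surjectivity therefore holds for a dense set of these data. By Lemma 5.2, and by solving $\Phi=0$ for the diagonal of $M$, we conclude that $\mathcal S_2$ is dense in $\mathcal M_2$.

By Lemma 5.4, it suffices to treat a profile $\theta'$ with $M(\theta')\in\mathcal S_2$. Since $\mathcal S_2$ is open, we may also assume that all $J_i(\theta')\ne0$. For $z$ near the regular zero, put $\alpha_i=|z_i|^2$. Choose $k_i>0$, depending smoothly on $z$, such that

$$k_iJ_i(\theta')\equiv-\arg z_i\pmod{2\pi}.$$

Then $v_i=|z_i|\cos(\tau+\arg z_i)$, and (4.2) gives $F_{0,i}(\theta')=\frac12k_i|z_i|^2\Phi_i(z)$.

The implicit function theorem, applied in $z$, yields $F_\epsilon(\theta')=0$ for all small $\epsilon$. The solution starting at $\theta'$ is then periodic and has diameter $O(\epsilon)$.

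2. Equation (2.2) and the normalization $\operatorname{tr}\Sigma=1$ are $N+1\le6$ affine constraints, and their positive semidefinite solutions form a bounded set. If this set is nonempty, Theorem A.2 gives a solution of rank at most two. The second assertion follows from part 1 and Theorem 3.1.

3. For $N=6$, write $z=(x_1,x_2,x_3,y_1,y_2,y_3)$, with indices modulo 3. Define $M$ by

$$w_i=2x_i+x_{i+1}+x_{i+2}-2y_i-y_{i+1},\qquad w_{3+i}=y_i-2x_{i+1}+x_{i+2},\qquad i=1,2,3 .$$

Expansion gives

$$\sum_{i=1}^6z_i\cdot w_i=\sum_{i=1}^3|y_i-x_i-x_{i+1}|^2 .$$

A balanced configuration must therefore have $y_i=x_i+x_{i+1}$. Equations (2.3) then reduce to

$$x_i\cdot x_{i+1}=0,\qquad|x_i|=|x_{i+1}|,\qquad i=1,2,3 .$$

They have a nonzero solution in $\mathbb R^3$ and none in $\mathbb R^2$. Thus $M\in\mathcal M\setminus\mathcal M_2$. For $N>6$, append an identity block.

Since $\mathcal M_2$ is closed, Lemma 5.3 shows that $\mathcal M\setminus\mathcal M_2$ contains a nonempty open set. When $\mathbf h$ lies in that set, $\theta=0$ is an interior point of $\mathcal C\setminus\mathcal C_2$. ∎

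## 7. Oligopoly Example

In the market of [8, 11], written here for $N$ firms, $\theta_i$ is a price, $m_i$ is a marginal cost, $R_i>0$ is the consumers' resistance to product $i$, and $S_d$ is the total demand. Put $g_i=1/R_i$ and $\pi_i=g_i/\sum_jg_j$. The profits are $J_i=x_is_i$, with margins and sales

$$x_i=\theta_i-m_i,\qquad s_i=\pi_iS_d-g_i\Big(\theta_i-\sum_j\pi_j\theta_j\Big).$$

Thus $\partial s/\partial\theta=-L$ and $M=\operatorname{diag}(s)-\operatorname{diag}(x)L$, where

$$L=\operatorname{diag}(g)-\frac{gg^\top}{\sum_jg_j}\succeq0 .$$

The next result holds for every such market, with no exceptional set of parameters.

**Theorem 7.1.** *Let $\theta^\circ$ be a profile with $x_i>0$, $s_i>0$ and $s_i\ne g_ix_i$ for all $i$. Define*

$$\sigma_i=\frac{\pi_ig_ix_i}{g_ix_i-s_i}\quad(1\le i\le N),\qquad\sigma_0=2-\sum_{i=1}^N\sigma_i .$$

*Then $\theta^\circ$ is an outcome if and only if*

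$$2\max_{0\le i\le N}|\sigma_i|\le\sum_{i=0}^N|\sigma_i| .\tag{7.1}$$

*If (7.1) holds, then for all $\rho,\delta>0$ there is a tuning, with a common frequency and waveforms $\sqrt{\alpha_i}\cos(\cdot+\varphi_i)$, under which all solutions with $\|\theta(0)-\theta^\circ\|\le\rho$ converge exponentially to one periodic solution lying within $\delta$ of $\theta^\circ$.*

*Proof.* Put $Z=\sum_j\pi_jz_j$ and $p_i=2\pi_iz_i-\sigma_iZ$. Then $w_i=g_ix_i(Z-\pi_iz_i/\sigma_i)$ and $\sum_ip_i=\sigma_0Z$. Completing the square shows that (2.3) is equivalent to

$$|p_i|=|\sigma_i|\,|Z|,\qquad i=1,\dots,N .$$

If $Z=0$, this forces $z=0$. A balanced configuration therefore gives a closed polygon with side lengths $|\sigma_0|,\dots,|\sigma_N|$, which implies (7.1). Together with Theorem 3.1, this proves necessity.

Conversely, under (7.1) such a polygon, possibly degenerate, exists in the plane. It provides a unit vector $Z$ and vectors $p_i$ with $|p_i|=|\sigma_i|$ and $\sum_ip_i=\sigma_0Z$. The vectors $z_i=(p_i+\sigma_iZ)/(2\pi_i)$ satisfy $\sum_i\pi_iz_i=Z$ and are balanced.

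By Lemma 5.2, we may replace $z$ by a planar configuration with all $z_i\ne0$ that is balanced for $M(\theta^\circ)+\operatorname{diag}(\Delta)$, where $\Delta$ is arbitrarily small. Define

$$\gamma_i=|z_i|^{-2}\sum_jL_{ij}\,z_i\cdot z_j,\qquad f_i(\theta)=s_i(\theta)-\gamma_ix_i(\theta).$$

Balance means that $f(\theta^\circ)=-\Delta$. For small $\Delta$, every $\gamma_i$ is therefore at least

$$\gamma:=\tfrac12\min_j\frac{s_j(\theta^\circ)}{x_j(\theta^\circ)}>0 .$$

The affine map $f$ has the symmetric Jacobian $-L-\operatorname{diag}(\gamma_i)$, whose eigenvalues are at most $-\gamma$. Its zero $\theta'$ lies within $\|\Delta\|/\gamma$ of $\theta^\circ$, and we make this distance less than $\delta/2$.

Take $\alpha_i=|z_i|^2$, $\varphi_i=\arg z_i$ and $k_i=2\eta/\alpha_i$. Let $\mathcal B$ be the closed ball of radius $\rho+\delta$ about $\theta'$. By (4.2), $F_0/\eta\to f$ in $C^1(\mathcal B)$ as $\eta\to0$. Choose first $\eta$ and then $\epsilon$ so small that

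$$\|F_\epsilon/\eta-f\|_{C^1(\mathcal B)}\le\kappa:=\gamma\min\{1/2,\ \delta/8\}.$$

With $\mu=2\pi\epsilon^2\eta$ sufficiently small, (4.1) gives

$$\|\partial_\theta P_\epsilon\|\le1-\mu\gamma/2\ \text{ on }\mathcal B,\qquad\|P_\epsilon(\theta')-\theta'\|\le\mu\kappa .$$

Hence $P_\epsilon$ is a contraction of $\mathcal B$ into itself. Its fixed point lies within $2\kappa/\gamma\le\delta/4$ of $\theta'$. For small $\epsilon$, the corresponding periodic solution has diameter less than $\delta/4$, which completes the proof. ∎

A phase $\varphi_i$ has the same effect in (3.1) as a fixed cost $\varphi_i/k_i$, although a fixed cost changes no best response.

The theorem shows that stable prices have no upper bound. Suppose that the Nash margins are positive, and consider $\theta^*+\ell\mathbf 1$ with $\ell\ge0$. At $\theta^*$ we have $s_i=g_i(1-\pi_i)x_i$, and a common price increase leaves sales unchanged. Hence $\pi_i<\sigma_i\le1$ for $i\geq1$.

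It follows that $\sum_{i\ge1}\sigma_i>1$, so $|\sigma_0|\le\sum_{i\ge1}\sigma_i$. For each $i\ge1$, the other sides have total length at least $2-\sigma_i\ge\sigma_i$. Thus (7.1) holds, and every uniform markup over the Nash prices is a stable outcome.

For a numerical illustration, take the data of [11]: $S_d=100$, $R=(0.15,0.30,0.60,1)$ and $m=(30,30,25,20)$. The Nash profits are approximately $(524,293,238,210)$. A markup of $\ell=20$ is a stable outcome and raises their total from about $1266$ to about $3266$.

In contrast, the prices $(50,55,55,52)$ give profits of approximately $(1337,419,251,257)$, and direct evaluation gives

$$(\sigma_0,\dots,\sigma_4)\approx(0.352,\ 1.055,\ 0.329,\ 0.158,\ 0.105).$$

The longest side exceeds the sum of the others, which is about $0.945$. All four firms prefer these prices to the Nash prices, but no choice of gains, frequencies or waveforms can sustain them.

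## 8. Conclusion

For almost every quadratic game, one linear matrix inequality determines where NES with bounded update rates can settle. With general periodic waveforms, all of these profiles are stable outcomes. The Nash equilibrium is one of them, and its selection depends on how the players are tuned.

Two questions about the cosine law remain open. The first is whether the periodic solutions of Theorem 6.1 can always be chosen stable. The second is whether, with six or more players, cosines operating outside the Lie-bracket regime can settle in $\mathcal C\setminus\mathcal C_2$.

## Appendix

**Theorem A.1** (Fisher and Fuller [7]; see also [1]). *If all leading principal minors of a real square matrix $X$ are nonzero, then $GX$ is Hurwitz for some real diagonal matrix $G$.*

**Theorem A.2** (Barvinok [3], for rank two). *Let an affine subspace of the real symmetric $N\times N$ matrices meet the positive semidefinite cone in a nonempty bounded set. Suppose that its codimension is at most 5, or that it is 6 and $N\ge4$. Then the intersection contains a matrix of rank at most two.*

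**Theorem A.3** ([4, Chapter 2]). *Projections and closures of semialgebraic sets are semialgebraic. If $O\subset\mathbb R^n$ is semialgebraic, then $\overline O\setminus O$ has dimension less than $n$, and hence Lebesgue measure zero.*
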